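# Persistent Monitoring of Uniformly Random Targets in a Square: One Optimal Tour Suffices With High Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A UAV monitors $n$ targets of equal priority by repeating a closed walk of exactly $k$ visits. Hari et al. showed that the optimal revisit time $\mathcal R^*(k)$ is determined by $n$ routing problems, and that for large $k$ it equals either $\mathcal R^*(n)$ or $\mathcal R^*(n+1)$. We ask how far apart these two modes are, and how many of the routing problems must actually be solved. We answer both questions for independent uniform targets in the unit square, with Euclidean travel times, as $n\to\infty$. With probability tending to one, a single optimal traveling salesman tour yields optimal walks for all $k\ge n$, together with an exact formula for $\mathcal R^*(k)$. The gap between the modes is of order $1/n$ in probability. After normalization by an explicit statistic of the angles of the tour, it converges in law to a Rayleigh distribution.

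## I. Introduction

Surveillance and environmental missions require a vehicle to return to the same targets again and again. The quality of such a mission is measured by its revisit time, the longest interval for which a target goes unobserved. Since the vehicle must be recharged regularly, its route is planned in cycles.

In [1], the authors represent the fuel capacity by the number $k$ of visits in a cycle, and require consecutive visits to be to different targets. They reduce the problem for any $k$ to the $n$ problems with $n,\dots,2n-1$ visits. For $k\ge n^2-n$ only two of these matter: the optimal revisit time is $\mathcal R^*(n)$ if $n$ divides $k$, and $\mathcal R^*(n+1)$ otherwise. The first problem is the traveling salesman problem (TSP). The others are solved as separate mixed integer programs, and the results are illustrated on randomly generated Euclidean instances.

The question considered in this paper is the following. *For randomly placed targets, how far apart are the two modes, and does the optimal tour already determine the other optimal walks?*

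An extra visit is cheap if it is made between two targets that are very close. It is also cheap if the vehicle passes over a target on its way between two others. In the unit square, the closest pair is at a distance of order $1/n$. However, the expected number of neighboring triples whose detour is below $1/n$ is of order $n^{3/4}$. One might therefore expect optimal walks to rearrange the tour around a nearly collinear triple. We show that, with high probability, they revisit only close pairs.

The closest earlier work is [1] and its sequel [2], which gives bounds and near-optimal walks when the service station is remote. Weighted targets are studied in [3], and target-dependent deadlines in [4]. The theorems in these papers concern arbitrary instances. We know of no probabilistic analysis of the dependence of $\mathcal R^*(k)$ on $k$.

For random points, the optimal tour has length of order $\sqrt n$ [5], and the stability of near-optimal tours is studied in [6]. Those results do not resolve the walk at individual targets, as is needed here. We use four ideas from earlier work. An optimal planar tour is a simple polygon unless all the points are collinear [7]; Lemma 3, our main tool, is a quantitative form of this principle. Long edges in optimal random tours are rare [8]; Lemma 2 is a version for walks with revisits. Lemma 5 follows the winner-gap method of [9]. Finally, the limit law of the closest-pair distance is classical [10].

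### A. Contributions

For independent uniform targets in the unit square with Euclidean travel times, we prove the following as $n\to\infty$.

1. With probability tending to one, optimal walks with $n,\dots,2n-1$ visits are all obtained by inserting visits at close pairs into one optimal tour. This gives an exact formula for $\mathcal R^*(k)$, simultaneously for all $k\ge n$ (Theorem 1).
2. For every $t\ge0$,
$$\mathbb P\Big(n\sqrt{\bar A}\,\big(\mathcal R^*(n+1)-\mathcal R^*(n)\big)>t\Big)\to e^{-t^2/2}.$$
Here $\bar A$ is an explicit average over the angles of the optimal tour. It is at least $4/3$ and has bounded mean (Theorem 2).
3. The loss from the worst choice of $k$ is of constant order: $\mathbb P(\max_k\mathcal R^*(k)-\mathcal R^*(n)>t)\to e^{-\pi t^2/2}$ (Corollary 1).

For general metric travel times, in contrast, it is NP-hard to decide whether the two modes coincide even when an optimal tour is supplied (Proposition 1).

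### B. Organization

Section II states the problem and Section III introduces terminology. Section IV proves the main results, and Section V discusses their scope. Section VI concludes. Three geometric lemmas are proved in the Appendix.

## II. Problem Statement

From now on all lengths are multiplied by $\sqrt n$. Thus the targets $\mathcal X=\{X_1,\dots,X_n\}$ are independent and uniform in $Q=[0,\sqrt n]^2$. The travel time between $u$ and $v$ is their distance $|uv|$. We assume throughout that $n$ is large.

A *closed walk* with $k$ visits is a cyclic sequence of $k$ targets that contains every target and has no two equal consecutive entries. Any target can serve as the depot. A *step* is a move between consecutive entries, and the *duration* $T$ is the total length of the steps. The *revisit time* is the longest time between successive visits to a target when the walk is repeated. Its minimum over closed walks with $k$ visits is $\mathcal R^*(k)$.

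A closed walk is *shortest* if it has the least duration among those with the same number of visits. For $m$ visits, denote this duration by $L(m)$. A *tour* is a closed walk with $n$ visits. Let $\mathcal H^*$ be an optimal tour, with ties broken by a fixed rule, and write $TSP^*=L(n)$.

If $m\le 2n-1$, some target is visited exactly once, so $\mathcal R^*(m)=L(m)$. Theorem 3 of [1] therefore reads
$$\mathcal R^*(pn+q)=L\big(n+\lceil q/p\rceil\big)\qquad(p\ge1,\ 0\le q<n).\tag{1}$$
It holds for all metric travel times. An optimal walk is formed by concatenating $p$ copies of a shortest walk with $n+\lceil q/p\rceil$ visits, some of them with one visit shortcut. The problem is thus to determine the shortest walks.

## III. Terminology

The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. "With high probability" (w.h.p.) means with probability tending to one. Let $\delta$ be the least distance between two targets, and set
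$$\epsilon=n^{-1/2}\log n,\qquad \rho=n^{-0.49},\qquad \xi=n^{-0.44},\qquad \Lambda=\log^2n .$$

Each target has density $1/n$. Hence the expected number of ordered $j$-tuples of distinct targets in a subset of $Q^j$ is at most the Lebesgue measure of that subset. We use this repeatedly.

When a modification of a walk creates two equal consecutive entries, we merge them. A *route* is a finite sequence of points, and its length is also denoted by $T$.

**Detour.** Write $\langle x,y,z\rangle=|xy|+|yz|-|xz|$. Let $l=|xy|>0$ and $l'=|yz|>0$. If $\phi$ is the angle between $y-x$ and $z-y$, then
$$\phi^2\le5\,\langle x,y,z\rangle\,(1/l+1/l').\tag{2}$$
This follows from $(l+l')^2-|xz|^2=4ll'\sin^2(\phi/2)$ and $\sin(\phi/2)\ge\phi/\pi$.

If $l\le|xz|$ and $\omega$ is the angle $yxz$, then
$$\langle x,y,z\rangle\le\min\{l\omega,\ l\omega^2(1+l/l')\}.\tag{3}$$
For the first bound, compare $y$ with the point of the segment $xz$ at distance $l$ from $x$. For the second, use $l'^2-(|xz|-l)^2\le l\,|xz|\,\omega^2$ and $|xz|\le l+l'$.

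**Close pair.** Two targets at distance at most $\rho$ form a *close pair*. Let $N$ be the number of close pairs. A *block* of a walk is a maximal run of visits to a given close pair. The targets just before and after a block are its *outer neighbors*. The route from one outer neighbor through the block to the other is its *passage*.

**Uncrossed walk.** Put $\zeta=10^{-5}$. A closed walk is *uncrossed* if any two of its steps $x\to y$ and $v\to v'$, at different positions, satisfy
$$|xy|+|vv'|\le|xv|+|yv'|+\zeta .\tag{4}$$
In other words, reversing the part between the two steps saves at most $\zeta$.

**Spike.** A route $P=(a_5,\dots,a_1,u,d_1,\dots,d_5)$ through eleven distinct points is *$\gamma$-taut* if every route from $a_5$ to $d_5$ through all these points has length at least $T(P)-\gamma$. It is a *$(\theta,\lambda)$-spike* if

- its points have diameter at most $\lambda$, and $|ud_1|\le|ua_1|$;
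- the angle $a_1ud_1$ is at most $\theta$;
- it is $\theta^2|ud_1|$-taut.

**Ambiguous point.** Let $\mathcal Y$ be a finite set and let $a,d\in\mathcal Y$ be distinct. Let $F_{ad}(u)$ be the least duration of a tour of $\mathcal Y\cup\{u\}$ in which $u$ has neighbors $a$ and $d$. Thus $F_{ad}(u)$ is $|au|+|ud|$ plus a number that does not depend on $u$. The point $u\in Q$ is *ambiguous for $\mathcal Y$* if
$$|F_{ad}(u)-F_{a'd'}(u)|\le2\xi$$
for two different pairs $\{a,d\}$, $\{a',d'\}$ of points of $\mathcal Y$ within $2\Lambda$ of $u$.

## IV. Properties of Optimal Walks

We begin by comparing walks with different numbers of visits.

**Lemma 1.** *The function $L$ is non-decreasing. If $\mathcal W$ is a shortest walk with $m$ visits, and $\mathcal W'$ is a closed walk with at least $m-r$ visits, where $r\ge0$, then*
$$T(\mathcal W)\le T(\mathcal W')+(r+1)\delta .$$

*Proof.* Monotonicity also appears in [2]. A walk with more than $n$ visits has a visit to a repeated target whose two neighbors differ. Otherwise the pattern $a,u,a$ would propagate around the walk, which would then contain only two targets. Shortcutting that visit proves monotonicity.

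Now add $\lceil r/2\rceil$ round trips between the two closest targets to $\mathcal W'$. The result has at least $m$ visits and duration at most $T(\mathcal W')+(r+1)\delta$. ∎

Reversing part of a walk loses at most two visits through merging. Hence every shortest walk is uncrossed when $3\delta\le\zeta$. Every tour of duration at most $TSP^*+\xi$ is also uncrossed.

### A. Geometry of Random Targets

The first lemma confines our arguments to small neighborhoods.

**Lemma 2.** *Let $\lambda\ge1$. The probability that some uncrossed closed walk has a step of length at least $\lambda$, with an end within $10\lambda$ of $X_1$, is at most $Ce^{-c\lambda}$.*

*Proof.* See the Appendix. ∎

The next lemma says that a narrow spike forces four further points into a small set. It is essential that the exponent of $\theta$ exceed $3$.

**Lemma 3.** *There is an absolute constant $\theta_0>0$ with the following property. For $0<\theta\le\theta_0$, $\lambda>0$ and distinct points $x_0,x_1$, there is a set $K(x_0,x_1;\theta,\lambda)\subset(\mathbb R^2)^4$ of measure at most*
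$$C\lambda^8\theta^{3+1/32}$$
*such that every $(\theta,\lambda)$-spike with $(u,d_1)=(x_0,x_1)$ has four further distinct points that form a tuple in this set.*

*Proof.* See the Appendix, where the set is given by explicit inequalities. ∎

Let $\alpha_v\in[0,\pi]$ be the angle at a target $v$ between its two edges in $\mathcal H^*$.

**Lemma 4.** *For every $i$ and every $\theta>0$, $\mathbb P(\alpha_{X_i}\le\theta)\le C\theta^{3+1/64}$.*

*Proof.* We may assume that $\theta\le\theta_0$ is small. Put $\lambda=\log^2(1/\theta)$, and consider the eleven consecutive targets of $\mathcal H^*$ centered at $X_i$. They form a $0$-taut route. Outside the event of Lemma 2 for $X_i$, their diameter is at most $10\lambda$. If also $\alpha_{X_i}\le\theta$, the route or its reverse is a $(\theta,10\lambda)$-spike. Counting the choices of $d_1$ and of four further targets by Lemma 3 gives
$$\mathbb P(\alpha_{X_i}\le\theta)\le Ce^{-c\lambda}+C\lambda^{10}\theta^{3+1/32}\le C\theta^{3+1/64}.\qquad∎$$

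**Lemma 5.** *Let $\mathcal Y$ consist of $n-1$ or $n-2$ independent uniform points of $Q$. The expected area of the set of points that are ambiguous for $\mathcal Y$ is at most $n^{0.9}$.*

*Proof.* See the Appendix. ∎

We collect the properties of a typical instance.

**Lemma 6.** *W.h.p. the following hold. In (P3)–(P5), $\{u,b\}$ is any close pair, labeled in either order.*

- **(P1)** *$\delta\le\epsilon$ and $N=(1+o(1))\frac\pi2n^{0.02}$.*
- **(P2)** *Every step of every uncrossed closed walk is shorter than $\Lambda$.*
- **(P3)** *No third target is within $n^{-0.1}$ of $u$, and no other close pair has a member within $3\Lambda$ of $u$.*
- **(P4)** *$\langle a,u,a'\rangle>5\rho$ for all targets $a,a'\notin\{u,b\}$, possibly equal, within $2\Lambda$ of $u$.*
- **(P5)** *The point $u$ is not ambiguous for $\mathcal X\setminus\{u,b\}$.*
- **(P6)** *At most $n^{0.92}$ targets $v$ are ambiguous for $\mathcal X\setminus\{v\}$, or lie within $2\rho$ of another target or of the boundary of $Q$.*

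*Proof.* For $r\in\{\epsilon,\rho\}$, the number of pairs within distance $r$ has mean $(1+o(1))\pi nr^2/2\to\infty$. Its variance is at most its mean plus $Cnr^4$. Chebyshev's inequality gives (P1). Lemma 2 and a union bound give (P2).

The remaining properties follow from Markov's inequality. The expected number of violations of (P3) is at most $Cn\rho^2(n^{-0.2}+\Lambda^2\rho^2)\to0$.

Given (P3), a violation of (P4) has $a\ne a'$. By (2), the angle between $u-a$ and $a'-u$ is then at most $C\sqrt{\rho n^{0.1}}=Cn^{-0.195}$. The expected number of such quadruples is at most $Cn\rho^2\Lambda^4n^{-0.195}\to0$.

By Lemma 5, the expected number of violations of (P5) is at most $\pi\rho^2n^{0.9}\to0$. The expected number of targets counted in (P6) is $O(n^{0.9})$. ∎

### B. Location of Revisits

We now rule out every revisit outside the close pairs.

**Lemma 7.** *W.h.p., every shortest walk, with any number of visits, visits each target that is in no close pair exactly once.*

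*Proof.* Assume (P1) and (P2). Suppose that a shortest walk $\mathcal W$ visits such a target $u$ at least twice. We construct a spike at $u$.

Cut $\mathcal W$ at two visits to $u$, obtaining routes $\mathcal W_1$ and $\mathcal W_2$ from $u$ to $u$. We may assume that $\mathcal W_2$ contains at least $n/2$ targets. Let $b$ be the second entry of $\mathcal W_1$.

Reading $\mathcal W_2$ forward, mark the first visits to the first five targets $d_1,\dots,d_5$ other than $u,b$. Reading it backward, mark in the same way the first five targets $a_1,\dots,a_5$ other than $u,b,d_1,\dots,d_5$. Both readings stop before meeting a thirteenth target, so they do not overlap. By (P2), the twelve named targets have diameter at most $11\Lambda$.

Any route $S$ from $x$ to $y$ that has $t$ steps and uses only these twelve targets satisfies
$$T(S)-t\delta\ge|xy|-11\delta .\tag{5}$$
Indeed, every step has length at least $\delta$, so erasing loops does not increase the left side. At most eleven steps then remain.

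Let $P=(a_5,\dots,a_1,u,d_1,\dots,d_5)$. Let $S$ be the part of $\mathcal W_2$, read cyclically, from the marked $a_5$ through $u$ to the marked $d_5$, and let $t$ be its number of steps. Applying (5) to its ten pieces gives $T(S)-t\delta\ge T(P)-110\delta$.

We may replace $S$ by any route $P'$ from $a_5$ to $d_5$ through the points of $P$, and splice in $\mathcal W_1$ at $u$. The result is a closed walk that has lost at most $t$ visits. Lemma 1 gives $T(S)\le T(P')+(t+1)\delta$. Hence $P$ is $111\delta$-taut.

Reversing $\mathcal W_1$ gives another shortest walk, so we may orient $\mathcal W_1$ to end with $b,u$. Replace the route from this $b$ to the marked $d_1$ by a single step. All skipped targets are still visited. If the replaced route has $t'$ steps, Lemma 1 bounds its length by $|bd_1|+t'\delta$. Applying (5) to its part from $u$ to $d_1$ gives the first of the inequalities
$$\langle b,u,d_1\rangle\le12\delta,\qquad\langle b,u,a_1\rangle\le12\delta .$$
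The second follows in the same way, with the other orientation of $\mathcal W_1$. In that case the skipped targets are among $u,b,d_1,\dots,d_5$, and all of these are still visited.

Exchange the names of the two arms of $P$, if necessary, so that $|ud_1|\le|ua_1|$. Put
$$\mu=\min\{|ub|,|ud_1|\}>\rho,\qquad\theta=22\sqrt{\epsilon/\mu}\le\theta_0 .$$
By (2), both $d_1-u$ and $a_1-u$ make an angle of at most $\theta/2$ with $u-b$. Also $111\delta\le\theta^2|ud_1|$. So $P$ is a $(\theta,11\Lambda)$-spike, and it does not contain $b$.

We count tuples consisting of $u,b,d_1$ and the four further targets given by Lemma 3. The point $u$ ranges over area $n$. The farther of $b,d_1$ from $u$ ranges over area $C\Lambda^2$. The nearer one is at distance $\mu$ and lies in a sector of angle $\theta$. The expected number of tuples is therefore at most
$$Cn\Lambda^{10}\int_\rho^\infty\Big(\frac\epsilon\mu\Big)^{2+1/64}\mu\,d\mu\le Cn\epsilon^2\Lambda^{10}\Big(\frac\epsilon\rho\Big)^{1/64}\to0 .$$
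The conditions counted involve only the positions of the targets. The bound thus covers all shortest walks at once. ∎

**Lemma 8.** *Under (P1)–(P4), every shortest walk has exactly one block for each close pair. In particular, each close pair is consecutive in $\mathcal H^*$.*

*Proof.* Suppose that $\{u,b\}$ has at least two blocks. Let one of them have $t$ visits and outer neighbors $a,a'$. Delete this block, and add a round trip between $u$ and $b$ to another. The result is a closed walk that has lost at most $t-1$ visits. By Lemma 1,
$$|au|+|ua'|-2\rho+(t-1)\delta\le|aa'|+2\rho+t\delta .$$
Hence $\langle a,u,a'\rangle\le5\rho$. By (P2), $a$ and $a'$ are within $2\Lambda$ of $u$, so this contradicts (P4). ∎

The next lemma shows that the tour cannot be cheaply rerouted at a close pair.

**Lemma 9.** *Assume (P1)–(P5). Let $\mathcal H$ be a tour with $T(\mathcal H)\le TSP^*+\xi$. If a close pair is consecutive in $\mathcal H$, it has the same set of outer neighbors in $\mathcal H$ and in $\mathcal H^*$.*

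*Proof.* Let the pair be $\{u,b\}$, with outer neighbors $a,d$ in $\mathcal H$. These are within $2\Lambda$ of $u$ by (P2). Define $F$ using $\mathcal X\setminus\{u,b\}$.

Shortcutting $b$ gives $F_{ad}(u)\le TSP^*+\xi$. Inserting $b$ next to $u$ costs at most $2\rho$, so $F_{ad}(u)\ge TSP^*-2\rho$. The same bounds hold for the outer neighbors in $\mathcal H^*$. Since $\xi+2\rho\le2\xi$, the two sets of outer neighbors coincide by (P5). ∎

### C. Construction From a Single Tour

Let $(a,u,b,d)$ be the passage of a close pair in $\mathcal H^*$. One visit can be inserted by changing it to $(a,u,b,u,d)$ or to $(a,b,u,b,d)$. The cheaper choice adds
$$g=\min\{\langle b,u,d\rangle,\ \langle a,b,u\rangle\}$$
to the duration. Let $g_1\le\dots\le g_N$ be these *insertion costs*, one for each close pair.

**Theorem 1.** *For independent uniform targets in $Q$, the following holds w.h.p. For every $j\ge0$,*
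$$L(n+j)=TSP^*+\min_{\substack{0\le r\le\min\{j,N\}\\ r\equiv j\ (\mathrm{mod}\ 2)}}\big[g_1+\dots+g_r+(j-r)\delta\big].\tag{6}$$
*For a minimizing $r$, a shortest walk is obtained from $\mathcal H^*$ by making the $r$ cheapest insertions and adding $(j-r)/2$ round trips between the two closest targets. Consequently, for all $p\ge1$ and $0\le q<n$, the value $\mathcal R^*(pn+q)$ is given by (6) with $j=\lceil q/p\rceil$.*

*Proof.* Assume the conclusions of Lemmas 6 and 7. The construction proves that the right side of (6) is an upper bound.

Let $\mathcal W$ be a shortest walk with $n+j$ visits. By Lemmas 7 and 8, the $i$th close pair forms a single block with $t_i\ge2$ visits, and $\sum_i(t_i-2)=j$. By (P2) and (P3), no outer neighbor belongs to a close pair.

Shorten each block to two visits by removing round trips and then, if $t_i$ is odd, one more visit. This gives a tour $\mathcal H$ with
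$$T(\mathcal H)\le T(\mathcal W)-(j-N)\delta\le TSP^*+(N+1)\delta\le TSP^*+\xi,$$
where the middle inequality uses Lemma 1. By Lemma 9, each close pair has the same outer neighbors in $\mathcal W$ as in $\mathcal H^*$.

The tour $\mathcal H^*$ uses the cheaper order of each pair between its outer neighbors. So the $i$th passage of $\mathcal W$ exceeds that of $\mathcal H^*$ by at least $(t_i-2)\delta$ if $t_i$ is even, and by at least $g_i+(t_i-3)\delta$ if $t_i$ is odd.

Replacing all passages of $\mathcal W$ by those of $\mathcal H^*$ gives a tour, whose duration is at least $TSP^*$. If $r$ of the $t_i$ are odd, then $r\le\min\{j,N\}$, $r\equiv j\pmod2$, and
$$T(\mathcal W)\ge TSP^*+g_1+\dots+g_r+(j-r)\delta .$$
This proves (6). The last assertion follows from (1). ∎

### D. The Gap Between the Two Modes

By Theorem 1, the gap $\Delta=\mathcal R^*(n+1)-\mathcal R^*(n)$ equals $g_1$ w.h.p. We first express insertion costs through angles.

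Consider a close pair $\{v,b\}$ with $b=v+z$. Let $e_a,e_d$ be the unit vectors from $v$ toward its outer neighbors $a,d$. Subtract $|av|+|vd|$ from the lengths of the passages with blocks $(v,b)$, $(b,v)$, $(v,b,v)$ and $(b,v,b)$. Under (P3), the results are
$$|z|-e_d\cdot z,\qquad|z|-e_a\cdot z,\qquad2|z|,\qquad2|z|-(e_a+e_d)\cdot z,$$
each up to an error $O(\rho^2n^{0.1})=O(n^{-0.88})$. The insertion cost is the minimum of the last two lengths minus the minimum of the first two. Thus
$$g=G(z)+O(n^{-0.88}),\qquad G(z)=|z|+\tfrac12|(e_a-e_d)\cdot z|-\tfrac12|(e_a+e_d)\cdot z| .\tag{7}$$

Let $\alpha$ be the angle between $e_a$ and $e_d$, and let $\psi\in[0,\pi/2]$ be the angle between $z$ and their bisecting line. Then $G(z)=|z|\,(1-\cos(\psi+\alpha/2))$. The set $\{G\le s\}$ therefore has area $s^2A(\alpha)$, where
$$A(\alpha)=2\int_{\alpha/2}^{(\alpha+\pi)/2}\frac{d\psi}{(1-\cos\psi)^2}.$$
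The function $A$ is decreasing on $(0,\pi]$, with $A(\pi)=4/3$ and $A(\alpha)\le C\alpha^{-3}$. Define
$$\bar A=\frac1n\sum_{v\in\mathcal X}A(\alpha_v).$$

**Theorem 2.** *For independent uniform targets in $Q$, we have $\bar A\ge4/3$ and $\mathbb E\bar A\le C$. For every $t\ge0$,*
$$\mathbb P\big(\sqrt{n\bar A}\;\Delta>t\big)\to e^{-t^2/2}\qquad(n\to\infty).$$
*In particular, $\sqrt n\,\Delta$ is bounded away from zero and infinity in probability. In the unit square, the gap is thus of order $1/n$.*

*Proof.* Summing Lemma 4 over dyadic ranges of angles gives
$$\mathbb E\big[A(\alpha_{X_i})\mathbf 1\{\alpha_{X_i}\le\theta\}\big]\le C\theta^{1/64}.\tag{8}$$
Taking $\theta=\pi$ bounds $\mathbb E\bar A$. We prove the limit law in three steps.

*Step 1: separating the close pairs from the tour.* The close pairs are disjoint w.h.p. On this event, delete one member of each, chosen by an independent fair coin. Let $\mathcal Y$ be the remaining targets and $\mathcal H_{\mathcal Y}$ their optimal tour. For $v\in\mathcal Y$, let $G^{\mathcal Y}_v$ be the function in (7) formed from the neighbors of $v$ in $\mathcal H_{\mathcal Y}$.

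Let $U$ be the set of points of $Q$ that are within $\rho$ of exactly one $v\in\mathcal Y$. For such a point $x$, put $h(x)=G_v^{\mathcal Y}(x-v)$. Define
$$B(s)=\operatorname{area}\{x\in U:h(x)\le s\},\qquad\Gamma=\min\{h(x):x\text{ is a deleted target}\}.$$
The function $B$ is continuous and non-decreasing. By (P1) and (P6), $\operatorname{area}(U)=(1+o(1))\pi n^{0.02}$ w.h.p., and $N/\operatorname{area}(U)\to1/2$ in probability.

Condition only on the disjointness of the close pairs, the indices of the deleted targets, and the positions of the others. The deleted targets are then uniform over all consistent placements, since each such placement produces these indices with the same probability $2^{-N}$.

A consistent placement puts all $N$ points in $U$. Conversely, $N$ points of $U$ form a consistent placement if no two are within $2\rho$. The conditional law is therefore within total variation distance $4\pi\rho^2N^2/\operatorname{area}(U)$ of that of $N$ independent uniform points of $U$. This bound tends to zero in probability.

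For a uniform point $x$ of $U$, the variable $B(h(x))$ is uniform on $[0,\operatorname{area}(U)]$. Since $(1-y/\operatorname{area}(U))^N\to e^{-y/2}$ in probability, we obtain
$$\mathbb P(B(\Gamma)>y)\to e^{-y/2}\qquad(y\ge0).\tag{9}$$

*Step 2: comparing the two tours.* Insert each deleted target into $\mathcal H_{\mathcal Y}$ next to its partner. W.h.p. the resulting tour $\mathcal H$ has duration at most $TSP^*+2N\rho\le TSP^*+\xi$.

By (P2) and (P3), the outer neighbors of a close pair in $\mathcal H$ are the neighbors of its retained member in $\mathcal H_{\mathcal Y}$. By Lemma 9, they are also its outer neighbors in $\mathcal H^*$. Theorem 1, equation (7) and the bound $\Delta\le2\delta$ now give, w.h.p.,
$$|\Delta-\Gamma|\le Cn^{-0.88},\qquad\Gamma\le3\epsilon .\tag{10}$$

Let $G_v$ be the function in (7) formed from the neighbors of $v$ in $\mathcal H^*$. A target $v$ that is not ambiguous for $\mathcal X\setminus\{v\}$ has the same neighbors in $\mathcal H$ and $\mathcal H^*$. At most $3N$ targets are deleted or are adjacent in $\mathcal H$ to a deleted target. So by (P6), all but $2n^{0.92}$ targets $v$ satisfy $G_v^{\mathcal Y}=G_v$ and have their whole disk of radius $\rho$ in $U$. Hence w.h.p., for all $s$,
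$$\Big|B(s)-\sum_{v\in\mathcal X}\operatorname{area}\{z:|z|\le\rho,\ G_v(z)\le s\}\Big|\le C\rho^2n^{0.92}=Cn^{-0.06}.$$

*Step 3: removing the restriction $|z|\le\rho$.* We have $G_v(z)\ge|z|(1-\cos(\alpha_v/2))$. So for $s\le3\epsilon$, the restriction matters only if $\alpha_v\le\theta_1:=C\sqrt{\epsilon/\rho}$. Removing it changes the sum by at most
$$9\epsilon^2\sum_vA(\alpha_v)\mathbf 1\{\alpha_v\le\theta_1\}.$$
By (8), this has expectation at most $C\theta_1^{1/64}\log^2n\to0$. Therefore
$$\sup_{0\le s\le3\epsilon}|B(s)-n\bar As^2|\to0\quad\text{in probability}.$$
Together with (9) and (10), this shows that $\sqrt{n\bar A}\,\Gamma$ has the stated limit law. Finally, $\sqrt{n\bar A}\,|\Delta-\Gamma|\to0$ in probability, by (10) and the bound on $\mathbb E\bar A$. ∎

We close this section with the largest loss that a choice of $k$ can cause.

**Corollary 1.** *For independent uniform targets in $Q$ and every $t\ge0$,*
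$$\mathbb P\Big(\max_{k\ge n}\mathcal R^*(k)-TSP^*>t\sqrt n\Big)\to e^{-\pi t^2/2}.$$

*Proof.* By (1) and Lemma 1, the maximum is $L(2n-1)$. By Theorem 1 and Lemma 1, w.h.p.
$$(n-1-N)\delta\le L(2n-1)-TSP^*\le n\delta .$$
The result follows from the closest-pair law $\mathbb P(\sqrt n\,\delta>t)\to e^{-\pi t^2/2}$ [10]. That law is also obtained from Step 1 above by taking $h(x)=|x-v|$. ∎

## V. Scope of the Results

The theorems are asymptotic, and their exponents have not been optimized. They give no useful guarantee for small $n$. In the four-target instance of [1], for example, the insertion cost at the closest pair is $5.26$, while the gap between the modes is $41.46-38.07=3.39$.

For general metrics, an optimal tour does not make the second problem easy.

**Proposition 1.** *For travel times in $\{1,2\}$, deciding whether $\mathcal R^*(n+1)=\mathcal R^*(n)$ is NP-hard, even when an optimal tour is supplied.*

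*Proof.* It is NP-complete to decide whether a graph has a Hamiltonian cycle when a Hamiltonian path is supplied [11]. Attach a new leaf $w$ to an end $v$ of this path, and let $n$ be the resulting number of vertices. Give edges travel time $1$ and all other pairs travel time $2$.

Every tour has a step of length $2$ at $w$. So closing the extended path gives an optimal tour, of duration $n+1$. A walk with $n+1$ visits has this duration exactly when it uses only edges. It then contains $v,w,v$ and visits every other vertex once. Such a walk exists if and only if the original graph has a Hamiltonian cycle. ∎

## VI. Conclusions and Future Work

We studied persistent monitoring with a prescribed number of visits, for many independent uniform targets in the unit square. We proved the following.

1. With high probability, one optimal tour determines optimal walks for every $k\ge n$, through (1) and (6).
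2. The two modes differ by order $1/n$ in probability, and their normalized difference has a Rayleigh limit.
3. The worst choice of $k$ increases the optimal revisit time by an amount of constant order, which also has a Rayleigh limit.

*Future work.* Realistic bounds on the failure probability in Theorem 1 would show how many targets are needed before the construction can be trusted in practice. It would also be useful to treat non-uniform target densities and the remote service station of [2].

## Appendix: Additional Proofs

### Proof of Lemma 2

We may assume that $\lambda$ is large and that $\lambda\le\sqrt{2n}$. Call three targets a *trap* if their mutual distances lie in $[0.1,0.2]$, every angle of their triangle is at least $\pi/4$, and no other target is within distance $1$ of any of them.

Suppose that an uncrossed walk has a step $x\to y$ as in the lemma. Choose a point $o$ on this step that is within $11\lambda$ of $X_1$ and at distance at least $\lambda/2$ from both ends. Put $w=10^{-3}\sqrt\lambda$. We claim that the disk of radius $w$ about $o$ contains no trap.

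Otherwise, choose a step $v\to v'$ out of each target $v$ of the trap. Then $\langle x,v,y\rangle\le4w^2/\lambda\le\zeta$, and (4) rearranges to
$$\langle y,v,v'\rangle\le\langle x,v,y\rangle+\zeta\le2\zeta .$$
Since $|yv|\ge1$ and $|vv'|\ge0.1$, inequality (2) shows that $v'-v$ is within angle $0.04$ of $v-y$. The latter is within angle $0.01$ of $x-y$.

The directions of the three steps thus differ pairwise by at most $0.1$. At most one of them can be a side of the triangle. So two of them, $v_1\to v_1'$ and $v_2\to v_2'$, have lengths $1\le l_1\le l_2$. They satisfy
$$|v_1'v_2'|\le0.2+(l_2-l_1)+0.1\,l_1 .$$
Applying (4) to these two steps gives $1.9\,l_1\le0.4+\zeta$. This contradiction proves the claim.

Partition $Q$ into congruent square cells of diameter between $w/2$ and $w$. The cell containing $o$ contains no trap. Given $X_1$, there are $O(\lambda)$ candidates for this cell. It suffices to show that each has conditional probability at most $Ce^{-c\lambda}$ of containing no trap.

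A cell contains at least $c\lambda$ disjoint $3\times3$ boxes that avoid $X_1$. First replace the other targets by a homogeneous Poisson process on $Q$ with total mean $n-1$. Independently, with probability at least $c$, each box contains exactly three points that form a trap near its center. The required probability is then at most $e^{-c\lambda}$.

Conditioning the total count to equal $n-1$ multiplies the probability of an event inside the cell by at most
$$\frac{\max_i\mathbb P(i\text{ points outside the cell})}{\mathbb P(n-1\text{ points in }Q)} .$$
The cell has area at most $n/2$, so this ratio is bounded by Stirling's formula. ∎

### Proof of Lemma 3

We merge the two arms of the spike, one point at a time, and track the cost of doing so.

Start with $x_0=u$. At stage $i=0,\dots,4$, the points $x_0,\dots,x_i$ have been chosen. The *fronts* are the first unchosen points of the lists $(a_1,\dots,a_5)$ and $(d_1,\dots,d_5)$. Let $x_{i+1}$ be the front nearer to $x_i$, and let $z_i$ be the other front. In particular, we take $x_1=d_1$. Write
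$$s_i=|x_{i-1}x_i|,\qquad\sigma_i=s_i/\lambda\le1,\qquad D_i=s_1+\dots+s_i .$$
Since $z_i$ is still a front at stage $i+1$, we have $|x_{i+1}z_i|\ge s_{i+2}$ for $i\le3$.

Let $P_i$ be the route that follows the first arm from $a_5$ to its front, then visits
$$x_i,\dots,x_1,x_0,x_1,\dots,x_i,$$
and then follows the second arm from its front to $d_5$. Thus $P_0=P$, and $P_{i+1}$ arises from $P_i$ by inserting $x_{i+1}$ between $x_i$ and $z_i$. Define
$$\gamma_0=\theta^2s_1,\qquad\gamma_{i+1}=\gamma_i+\langle x_i,x_{i+1},z_i\rangle .$$
By tautness, no route from $a_5$ to $d_5$ through all eleven points is shorter than $T(P_i)-\gamma_i$.

Let $i\ge1$ and let $y$ be either front at stage $i$. Each of $x_1,\dots,x_i$ occurs twice in $P_i$. We may therefore replace the part $x_0,x_1,\dots,x_i,y$ by one step, so that $D_i+|x_iy|-|x_0y|\le\gamma_i$. The triangle inequality then gives
$$\langle x_0,x_i,y\rangle\le\gamma_i,\qquad|x_0x_i|\ge D_i-\gamma_i .$$

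Put $\kappa_0=\theta^2$, and $\kappa_i=\gamma_i/D_i$ for $i\ge1$. Suppose that $i\ge1$ and $\kappa_i\le1/2$. By (2), the angle $\phi$ between $x_i-x_0$ and $y-x_i$ satisfies, for either front $y$,
$$\phi^2\le5\gamma_i\Big(\frac2{D_i}+\frac1{s_{i+1}}\Big)\le10\,\kappa_i\frac{D_{i+1}}{s_{i+1}} .\tag{11}$$
The angle $\omega$ at $x_i$ between the two fronts thus satisfies $\omega^2\le40\kappa_iD_{i+1}/s_{i+1}$. For $i\le3$, inequality (3) gives
$$\langle x_i,x_{i+1},z_i\rangle\le D_{i+1}\min\Big\{\sqrt{40\kappa_i},\ 40\kappa_i\Big(1+\frac{s_{i+1}}{s_{i+2}}\Big)\Big\}.$$
It follows that
$$\kappa_{i+1}\le\min\big\{8\sqrt{\kappa_i},\ 81\,\kappa_i/\sigma_{i+2}\big\}.\tag{12}$$
For $i=0$, (12) follows directly from (3), because the angle at $u$ is at most $\theta$.

Choose $\theta_0$ so that $64\,\theta_0^{1/8}\le1/2$. By induction, the first bound in (12) gives $\kappa_i\le64\,\theta^{2/2^i}\le1/2$ for all $i\le4$. So (11) and (12) apply at every stage where they were stated. The second bound in (12) gives
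$$\kappa_i\le\frac{C\theta^2}{\sigma_2\cdots\sigma_{i+1}}\qquad(i=1,2,3).$$

Let $\phi_i$ be the angle between $x_i-x_0$ and $x_{i+1}-x_i$. By (11), $\phi_i^2\le50\kappa_i/\sigma_{i+1}$. Hence
$$\phi_1\le\frac{C\theta}{\sigma_2},\qquad\phi_2\le\frac{C\theta}{\sigma_2^{1/2}\sigma_3},\qquad\phi_3\le\frac{C\theta}{(\sigma_2\sigma_3)^{1/2}\sigma_4},\qquad\phi_4\le\frac{C\theta^{1/16}}{\sigma_5^{1/2}} .\tag{13}$$

Define $K$ as the set of tuples $(x_2,\dots,x_5)$ that satisfy (13) and $0<\sigma_2,\dots,\sigma_5\le1$. Since $\phi_1\le\pi$, the first inequality in (13) implies $\phi_1\le C(\theta/\sigma_2)^{31/32}$. Integrating each $x_{i+1}$ in polar coordinates about $x_i$, we find that $K$ has measure at most
$$C\lambda^8\theta^{3+1/32}\int_{(0,1]^4}\sigma_2^{-31/32}\,\sigma_3^{-1/2}\,\sigma_5^{1/2}\;d\sigma_2\,d\sigma_3\,d\sigma_4\,d\sigma_5 .$$
The integral is finite. ∎

### Proof of Lemma 5

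Put $\tau=\xi^{1/4}=n^{-0.11}$. For two different pairs, write $f=F_{ad}-F_{a'd'}$. If $e_x$ is the unit vector from $u$ toward $x$, then
$$\nabla f(u)=e_{a'}+e_{d'}-e_a-e_d .$$
We divide the ambiguous points $u$ into three classes.

*Class 1: $u$ is within $\tau$ of a point of $\mathcal Y$.* These points cover area at most $\pi n\tau^2$.

*Class 2: $|\nabla f(u)|\le\tau$ for two different pairs within $2\Lambda$ of $u$.* Name the points so that $a\notin\{a',d'\}$. Given $u$ and the other two or three points, the condition confines $a$ to a sector of area $C\Lambda^2\tau$. So this class has expected area at most $Cn\Lambda^8\tau$.

*Class 3: all other ambiguous points.* Fix two pairs and a coordinate direction, and let $\partial$ denote the derivative in that direction. Let $Z$ be the set of points $u$ whose distances from $a,d,a',d'$ lie in $[\tau,2\Lambda]$ and which satisfy
$$|f(u)|\le2\xi,\qquad|\partial f(u)|\ge\tau/2 .$$
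Every point of Class 3 lies in such a set $Z$.

Within distance $\tau/2$ of $Z$ we have $|\partial^2f|\le8/\tau$. Cut each line in the chosen direction into intervals of length $\tau^2/32$. On an interval that meets $Z$, the function $f$ is monotone with $|\partial f|\ge\tau/4$. So $Z$ occupies length at most $16\xi/\tau$ in that interval. It follows that
$$\operatorname{area}(Z)\le C\Lambda^2\xi/\tau^3=C\Lambda^2\tau .$$
This bound holds whatever the constant term of $f$ may be.

The set $Z$ is empty unless the three or four points involved have diameter at most $4\Lambda$. The expected number of such choices is at most $Cn\Lambda^6$.

The three classes together have expected area at most $Cn\Lambda^8\tau$, which is at most $n^{0.9}$ for large $n$. ∎

## References

[1] S. K. K. Hari, S. Rathinam, S. Darbha, K. Kalyanam, S. G. Manyam, and D. Casbeer, "Persistent monitoring of dynamically changing environments using an unmanned vehicle," arXiv:1808.02545, 2018.

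[2] S. K. K. Hari, S. Rathinam, S. Darbha, K. Kalyanam, S. G. Manyam, and D. Casbeer, "Bounds on optimal revisit times in persistent monitoring missions with a distinct & remote service station," arXiv:2105.10586, 2021.

[3] S. Alamdari, E. Fata, and S. L. Smith, "Persistent monitoring in discrete environments: Minimizing the maximum weighted latency between observations," arXiv:1202.5619, 2012.

[4] H.-M. Ho and J. Ouaknine, "The cyclic-routing UAV problem is PSPACE-complete," arXiv:1411.2874, 2014.

[5] J. Beardwood, J. H. Halton, and J. M. Hammersley, "The shortest path through many points," *Proc. Cambridge Philos. Soc.*, vol. 55, 1959.

[6] S. Chatterjee and S. Ray, "On the stability of solutions to random optimization problems under small perturbations," arXiv:2410.21513, 2024.

[7] L. V. Quintas and F. Supnick, "On some properties of shortest Hamiltonian circuits," *Amer. Math. Monthly*, vol. 72, 1965.

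[8] W. T. Rhee and M. Talagrand, "On the long edges in the shortest tour through $n$ random points," *Combinatorica*, vol. 12, 1992.

[9] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM J. Comput.*, vol. 35, 2006.

[10] B. Silverman and T. Brown, "Short distances, flat triangles and Poisson limits," *J. Appl. Probab.*, vol. 15, 1978.

[11] C. H. Papadimitriou and K. Steiglitz, "On the complexity of local search for the traveling salesman problem," *SIAM J. Comput.*, vol. 6, 1977.
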